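\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,amsfonts,times}
\usepackage[mathscr]{eucal}
\usepackage[top=1.5in,bottom=1.43in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\cX}{{\mathscr X}}
\newcommand{\cE}{{\mathscr E}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\bb}{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\hat}{\widehat}

\begin{document}
\title[Discrepancies below the square root]{Binary codes of high rate with $L_p$-discrepancy below the square root for $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest ball $L_p$-discrepancy of an $N$-point binary code of length $n$ and positive rate, with all radii weighted equally, is known to be $N^{1/2+o(1)}$ for $p\ge2$. We show that for every $0<p<2$ it is smaller by a power of $N$ once the rate exceeds $2-\log_2e=0.557\ldots$ In particular, the smallest $L_1$-discrepancy is at most $n^{O(1)}(4/\pi)^n$, and the Varshamov--Tenengolts codes with $n+1$ prime satisfy this bound. We also prove that the effect depends on the rate. As $p\to2$, the saving in the exponent has exact order $2-p$ above the rate $0.557\ldots$, while it is at most $(2-p)^{c/\alpha}$ at sufficiently small rates $\alpha$. At these small rates, all codes with $L_2$-discrepancy $N^{1/2+o(1)}$ have $L_p$-discrepancy $N^{1/2+o(1)}$ for every $0<p<2$.
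\end{abstract}
\maketitle

\section{Introduction}
\subsection{Basic definitions.}
We work in the Hamming space $\cX_n=\{0,1\}^n$ with the distance $d(x,y)$. The ball of radius $t$ about $y$ is denoted by $B(y,t)$, and its volume by $v(t)=\sum_{i\le t}\binom ni$. A code $Z_N$ is any set of $N$ points of $\cX_n$. For a function $f$ on $\cX_n$ we write $\|f\|_p=(2^{-n}\sum_y|f(y)|^p)^{1/p}$.

Following Barg and Skriganov \cite{BS}, put
\[
D(Z_N,y,t)=|B(y,t)\cap Z_N|-N2^{-n}v(t).
\]
Given nonnegative weights $G=(g_0,\dots,g_{n-1})$ with sum $1$ and $0<p<\infty$, put
\[
D_p(G,Z_N)=\Bigl(\sum\nolimits_{t=0}^{n-1}g_t\,\|D(Z_N,\cdot,t)\|_p^p\Bigr)^{1/p},\qquad
D_p(G,n,N)=\min_{Z_N\subset\cX_n}D_p(G,Z_N).
\]
These quantities are nondecreasing in $p$. For the uniform weights $g_t=1/n$ we omit $G$ and write $D_p(Z_N)$ and $D_p(n,N)$. Passing to the complement of a code does not change its discrepancy, so we always assume that $1\le N\le2^{n-1}$.

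We say that $N$ has \emph{rate} $\alpha\in(0,1]$ if $N=N(n)$ and $n^{-1}\log_2N\to\alpha$. In statements that involve a rate, $\alpha$ and $p$ are fixed, $n$ is large, and $o(1)$ refers to $n\to\infty$. Thus polynomial factors in $n$ are $N^{o(1)}$. We use the abbreviations
\[
\kappa=\frac1p-\frac12,\qquad p_*=\max\{1,1/p\}.
\]
Note that $\|f_1+\dots+f_m\|_p\le m^{p_*}\max_j\|f_j\|_p$.

For a real number $\delta$, consider the centered distance enumerator of the code,
\begin{equation}\label{eq:E}
E(y,z)=\sum\nolimits_{x\in\cX_n}(\bb_{Z_N}(x)-\delta)\,z^{d(x,y)}=\sum\nolimits_{j=0}^nS_j(y)z^j .
\end{equation}
It is related to the discrepancy in two ways.

(i) For every $\delta$ we have $D(Z_N,y,t)=\sum_{j\le t}S_j(y)-2^{-n}v(t)\sum_{j\le n}S_j(y)$. By discrete Fourier inversion, $|D(Z_N,y,t)|\le\sum_j|S_j(y)|\le\sum_{z^{n+1}=1}|E(y,z)|$. Hence, for all $G$,
\begin{equation}\label{eq:up}
D_p(G,Z_N)\le\bigl\|\max_t|D(Z_N,\cdot,t)|\bigr\|_p\le(n+1)^{p_*}\max_{|z|=1}\|E(\cdot,z)\|_p .
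\end{equation}

(ii) For $\delta=N2^{-n}$ we have $E(y,z)=(1-z)\sum_{t=0}^{n-1}D(Z_N,y,t)z^t$. Hence
\begin{equation}\label{eq:low}
\max_{|z|=1}\|E(\cdot,z)\|_p\le2n^{p_*}D_p(Z_N).
\end{equation}

\subsection{Earlier results.}
Barg \cite{Barg} proved an analog of Stolarsky's invariance principle in $\cX_n$ and deduced that
\[
c\,n^{-3/4}N^{1/2}\le D_2(n,N)\le C\,n^{-1/4}N^{1/2}.
\]
He also showed that perfect codes minimize the quadratic discrepancy; see \cite{Zab,GZ} for recent extensions and stability results. Barg and Skriganov \cite{BS}, using the approach developed in \cite{Skr} for compact metric spaces, proved that $D_p(G,n,N)\le C_pN^{1/2}$ for all $0<p<\infty$. They obtained a smaller bound for certain weights supported on $t\le\beta n$, $\beta<1/2$. The distribution of codewords in balls is also studied in connection with smoothing of codes \cite{DDRT,PB} and with random linear codes \cite{Doron}.

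At every positive rate, these results give
\begin{equation}\label{eq:sqrt}
D_p(n,N)=N^{1/2+o(1)},\qquad 2\le p<\infty .
\end{equation}
For $p<2$ they give only the upper bound, and we are not aware of any other estimate of the exponent in this range. The closest phenomenon known to us occurs for half-planes. There the $L_2$-discrepancy of $N$ points is at least of order $N^{1/4}$ \cite{Alex}, while Beck and Chen \cite{BC} constructed sets with $L_1$-discrepancy $O(\log^2N)$.

In this paper we show that \eqref{eq:sqrt} fails for every $p<2$ at high rates. Let
\[
\alpha_*=2-\log_2e=0.5573\ldots
\]
If $\alpha>\alpha_*$ and $0<p<2$, then for some $\eta>0$ and all weights $G$,
\[
D_p(G,n,N)\le N^{1/2-\eta}
\]
(Theorem \ref{thm:main}). The codes that we use are defined by a single congruence, and they also have quadratic discrepancy $O(N^{1/2})$. Explicit examples of rate $1$ are given in Theorems \ref{thm:VT} and \ref{thm:Z4}. One consequence is that the Hamming codes, which are exactly optimal for $p=2$, are exponentially far from optimal for each $p<2$ (Remark 3.1).

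Our lower bounds, which concern the uniform weights, show that high and low rates behave differently. For $\alpha>\alpha_*$ and $1<p<2$, Theorems \ref{thm:main} and \ref{thm:HY} give
\[
N^{1/2-\kappa-o(1)}\le D_p(n,N)\le N^{1/2-(1-\alpha_*/\alpha)\kappa+O(\kappa^2)+o(1)},
\]
so the saving in the exponent has exact order $2-p$ as $p\to2$. For $N=2^{n-1}$ it is asymptotic to $\kappa$. On the other hand, for each $p>0$ the saving tends to zero with $\alpha$ (Theorem \ref{thm:small}). For small $\alpha$ and $3/2\le p<2$ we prove that
\[
D_p(n,N)\ge N^{1/2-(2-p)^{c/\alpha}-o(1)}
\]
with an absolute constant $c>0$ (Theorem \ref{thm:flat}). It follows that at small rates there is no saving at all, for any $p>0$, among codes with quadratic discrepancy $N^{1/2+o(1)}$ (Corollary \ref{cor:rigid}). We do not determine the exact exponent of $D_p(n,N)$ for a fixed $p<2$.

\section{Upper bounds on \texorpdfstring{$D_p(G,n,N)$}{Dp(G,n,N)}}
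Write $e(u)=e^{2\pi iu}$. For $q>0$ and $0<r\le1$ put
\[
\gamma_q(r)=\Bigl(\int_0^1|1+re(u)|^q\,du\Bigr)^{1/q},\qquad
\gamma_q=\gamma_q(1)=\Bigl(\frac{\Gamma(q+1)}{\Gamma(q/2+1)^2}\Bigr)^{1/q}.
\]
The constant $\gamma_q$ is strictly increasing in $q$. We have $\gamma_2=\sqrt2$, $\gamma_1=4/\pi$, and $\gamma_q=1+O(q)$ as $q\to0$.

\subsection{Codes of arbitrary size}
The weight enumerator of a code defined by a linear congruence is a linear combination of products; see \cite{BM}. A product of $n$ independent factors of nonconstant modulus has an $L_q$-norm exponentially smaller than its $L_2$-norm when $q<2$. The next theorem converts this observation into a discrepancy bound. The use of a moment of order between $1$ and $2$ is familiar from random coding bounds for soft covering \cite{YC}.

\begin{theorem}\label{thm:Bohr}
Let $1<q\le2$ and $\delta=N2^{-n}$, and put
\[
\Lambda_q(t)=n\inf_{0<r\le1}r^{-t}\gamma_q(r)^n+\gamma_q^n\,(2^{-n}v(t))^{1/q}.
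\]
For every $G$ there is a code $Z_N$ such that
\begin{equation}\label{eq:Bohr}
D_q(G,Z_N)\le\frac6{q-1}\,\delta^{1-1/q}\max_{t:\,g_t>0}\Lambda_q(t)
\qquad\text{and}\qquad D_2(G,Z_N)\le4N^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $a_0,a_1,\dots,a_n$ be independent and uniform on $\reals/\mathbb Z$, and let
\[
Z=\{x\in\cX_n:\ a_0+a_1x_1+\dots+a_nx_n\in[0,\delta)\bmod1\}.
\]
For $B\subseteq\cX_n$ put
\[
T(B)=|B\cap Z|-\delta|B|,\qquad Y_k(B)=\sum\nolimits_{x\in B}e\bigl(k(a_1x_1+\dots+a_nx_n)\bigr).
\]
As a function of $a_0$, the quantity $T(B)$ has mean zero and Fourier coefficients $c_kY_k(B)$, $k\ne0$. Here the $c_k$ are the Fourier coefficients of $\bb_{[0,\delta)}$, so that $|c_k|\le\min\{\delta,1/(\pi|k|)\}$ and $\sum_{k\ne0}|c_k|^2\le\delta$. By Jensen's inequality and Parseval's identity,
\[
\EE_{a_0}|T(B)|^q\le\Bigl(\sum\nolimits_{k\ne0}|c_kY_k(B)|^2\Bigr)^{q/2}\le\sum\nolimits_{k\ne0}|c_k|^q|Y_k(B)|^q .
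\]
All the $Y_k(B)$, $k\ne0$, have the same distribution, and
\[
\sum\nolimits_{k\ne0}|c_k|^q\le2\int_0^\infty\min\{\delta,1/(\pi u)\}^q\,du\le\frac2{q-1}\,\delta^{q-1}.
\]
Therefore
\begin{equation}\label{eq:T}
(\EE|T(B)|^q)^{1/q}\le\frac2{q-1}\,\delta^{1-1/q}\,(\EE|Y_1(B)|^q)^{1/q},\qquad \EE\,T(B)^2\le\delta|B|\le N,
\end{equation}
where the second estimate uses $\EE|Y_1(B)|^2=|B|$.

Next, for every $y\in\cX_n$,
\begin{equation}\label{eq:prod}
\sum_{x\in\cX_n}e(a_1x_1+\dots+a_nx_n)\,z^{d(x,y)}=\prod_{j:\,y_j=0}(1+ze(a_j))\prod_{j:\,y_j=1}(z+e(a_j)).
\end{equation}
For $|z|=r$ the factors are independent, and each has $L_q$-norm $\gamma_q(r)$. By Cauchy's formula and Minkowski's inequality, the coefficient of $z^j$ has $L_q$-norm at most $r^{-j}\gamma_q(r)^n$. Summing over $j\le t\le n-1$, and separately taking $z=1$, we find
\begin{equation}\label{eq:Y}
(\EE|Y_1(B(y,t))|^q)^{1/q}\le n\,r^{-t}\gamma_q(r)^n,\qquad(\EE|Y_1(\cX_n)|^q)^{1/q}=\gamma_q^n .
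\end{equation}

It remains to correct the size. Since $|Z|-N=T(\cX_n)$, we obtain a code $Z_N$ by adding to $Z$, or removing from it, a set $A$ of $|T(\cX_n)|$ points chosen by a fixed rule. Then
\[
|D(Z_N,y,t)|\le|T(B(y,t))|+|A\cap B(y,t)|.
\]
As a function of $y$, the last term is a sum of $|A|$ indicators of balls. Its $L_q$-norm is thus at most $|T(\cX_n)|\,(2^{-n}v(t))^{1/q}$. Now \eqref{eq:T}, \eqref{eq:Y} and Minkowski's inequality give
\[
\bigl(\EE\|D(Z_N,\cdot,t)\|_q^q\bigr)^{1/q}\le\frac2{q-1}\,\delta^{1-1/q}\Lambda_q(t),\qquad
\EE\|D(Z_N,\cdot,t)\|_2^2\le4N .
\]
Average these bounds over $t$ with the weights $G$. By Markov's inequality, the two estimates in \eqref{eq:Bohr} fail with probabilities at most $1/3$ and $1/4$, respectively.
\end{proof}

\begin{theorem}\label{thm:main}
{\rm(i)} For all $n,N$ and $G$ we have $D_1(G,n,N)\le Cn^2(4/\pi)^n$, where $C$ is an absolute constant.

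{\rm(ii)} Let $N$ have rate $\alpha>\alpha_*$, and let $0<p<2$. There is $\eta=\eta(p,\alpha)>0$ such that for every $G$ some code $Z_N$ satisfies
\[
D_p(G,Z_N)\le N^{1/2-\eta},\qquad D_2(G,Z_N)\le4N^{1/2}.
\]
For $1<p<2$ we have, with an absolute constant in the $O$-term,
\[
D_p(G,n,N)\le N^{1/2-(1-\alpha_*/\alpha)\kappa+O(\kappa^2)+o(1)}.
\]

{\rm(iii)} Let $0<\beta\le1/2$ and $0<p<2$. Let $N$ have rate $\alpha$, where $(1-\alpha)\ln2<2\beta+\ln(1-\beta)$. There is $\eta=\eta(p,\alpha,\beta)>0$ such that, if $g_t=0$ for $t>\beta n$, then
\[
D_p(G,n,N)\le2^{-\eta n}\bigl(N2^{-n}v(\beta n)\bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Taking $r=1$ gives $\Lambda_q(t)\le(n+1)\gamma_q^n$. Part (i) follows from \eqref{eq:Bohr} with $q=1+1/n$, because then $\gamma_q^n=O(\gamma_1^n)$.

For the other parts put $1/q=1/2+u$ and $f=|1+re^{i\phi}|^2=1+r^2+2r\cos\phi$. We have $\ln f=2r\cos\phi-r^2\cos2\phi+\cdots$. So the mean of $f$ over $\phi$ is $1+r^2$, and the mean of $f\ln f$ is $2r^2$. Differentiation gives
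\begin{equation}\label{eq:der}
\ln\gamma_q(r)=\frac12\ln(1+r^2)-\Bigl(\frac{2r^2}{1+r^2}-\ln(1+r^2)\Bigr)u+O(u^2),\qquad0\le u\le\frac12 .
\end{equation}
For $r=1$ the coefficient of $-u$ is $1-\ln2$, and hence
\[
\frac1n\log_2\bigl(\delta^{1-1/q}\gamma_q^n\bigr)=\frac\alpha2-(\alpha-\alpha_*)u+O(u^2)+o(1).
\]
Choose $u>0$ small and such that $q\ge p$. Since $D_p\le D_q$, this proves the first claim of (ii). The choice $q=p$ proves the second.

In (iii) take $r^2=\beta/(1-\beta)$. Let $H=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$, so that $v(\beta n)=e^{n(H+o(1))}$. Both terms of the bound for $\Lambda_q(t)$ increase with $t$, so we evaluate them at $t=\beta n$. By \eqref{eq:der}, after multiplication by $\delta^{1-1/q}$ they take the form
\[
(\delta v(\beta n))^{1/2}\exp\bigl(n[\,((1-\alpha)\ln2-b_i)u+O(u^2)+o(1)]\bigr),\qquad i=1,2,
\]
where $b_1=2\beta+\ln(1-\beta)$ and $b_2=1-H$. Here
\[
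b_2-b_1=1-2\beta-\beta\ln\frac{1-\beta}\beta\ge0,
\]
because $\ln s\le s-1$. Both coefficients of $u$ are therefore negative, and we again take $u$ small.
\end{proof}

{\em Remark 2.1.} In part (iii), $N2^{-n}v(\beta n)$ is the average number of codewords in the largest admissible ball. Its square root is the size of the fluctuations for a random code, and it does not exceed the bound of \cite[Thm.~2.2]{BS}. Thus for every relative radius $\beta$, the random order is beaten exponentially at rates close enough to $1$.

\subsection{Explicit codes}
The Varshamov--Tenengolts codes \cite{VT} are defined by
\[
VT_a(n)=\{x\in\cX_n:\ x_1+2x_2+\dots+nx_n\equiv a\bmod(n+1)\}.
\]
For these codes the exponent of the discrepancy tends to zero with $p$.

\begin{theorem}\label{thm:VT}
Let $n+1$ be an odd prime and $Z_N=VT_a(n)$. Then $|N-2^n/(n+1)|<1$, and for all $0<p\le2$ and all $G$,
\begin{equation}\label{eq:VT}
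D_p(G,Z_N)\le\bigl\|\max_t|D(Z_N,\cdot,t)|\bigr\|_p\le e^{9/p}(n+1)^{2p_*-1}\gamma_p^n .
\end{equation}
Moreover, for all but a fraction $1/n$ of the centers $y$,
\[
\max_t|D(Z_N,y,t)|\le\exp\bigl(O(\sqrt n\ln n)\bigr).
\]
\end{theorem}

\begin{proof}
Take $\delta=1/(n+1)$ in \eqref{eq:E} and put $\omega=e(1/(n+1))$. Then
\[
E(y,z)=\frac1{n+1}\sum\nolimits_{k=1}^n\omega^{-ka}X_k(y,z),
\]
where $X_k$ is the product \eqref{eq:prod} with $e(a_j)=\omega^{kj}$. As $j$ runs from $1$ to $n$, the number $kj$ runs through the nonzero residues modulo $n+1$. In particular, $|X_k(y,1)|=\prod_{j=1}^n|1+\omega^j|=1$, which proves the claim about $N$.

For $|z|=1$, the inequality between the arithmetic and geometric means gives
\[
\|X_k(\cdot,z)\|_p^p=\prod_{j=1}^n\frac{|1+z\omega^{kj}|^p+|1+z\omega^{-kj}|^p}2\le\Bigl(\frac1n\sum_{j=1}^n|1+z\omega^j|^p\Bigr)^n .
\]
The function $u\mapsto|1+ze(u)|^p$ has total variation $2^{p+1}\le8$ over a period. Hence the last sum is at most $(n+1)\gamma_p^p+8\le(n+9)\gamma_p^p$. It follows that $\|X_k(\cdot,z)\|_p\le e^{9/p}\gamma_p^n$, and \eqref{eq:up} gives \eqref{eq:VT}.

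For $p=n^{-1/2}$ the right-hand side of \eqref{eq:VT} is $\exp(O(\sqrt n\ln n))$. By Markov's inequality, $\max_t|D(Z_N,y,t)|$ exceeds it by the factor $n^{1/p}$ for at most a fraction $1/n$ of the centers.
\end{proof}

For $p$ close to $2$, a congruence modulo $4$ does better. The next bound matches Theorem \ref{thm:HY} below to the first order in $\kappa$.

\begin{theorem}\label{thm:Z4}
Let $N=2^{n-1}$ and $1\le p<2$. For all $G$,
\[
D_p(G,n,N)\le N^{1/2-\kappa+3\kappa^{3/2}+o(1)} .
\]
\end{theorem}

\begin{proof}
Put $w=\lceil\sqrt\kappa\,n/2\rceil$ and $u=n-2w$, and let
\[
L(x)=x_1+\dots+x_u+2(x_{u+1}+\dots+x_{u+w}),\qquad Z_N=\{x:\ L(x)\equiv0\text{ or }1\bmod4\}.
\]
Changing $x_{u+1}$ exchanges this code with its complement, so it has $2^{n-1}$ points. Also $\bb_{Z_N}-\frac12=\operatorname{Re}\bigl(\frac{1-i}2\,i^{L}\bigr)$. Thus for $\delta=1/2$ we have $|E|\le\frac12(|X_+|+|X_-|)$, where $X_\pm(y,z)=\sum_x(\pm i)^{L(x)}z^{d(x,y)}$.

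Let $z=e^{i\theta}$ and $\tau=|\sin\theta|$. We have $|1+z|\,|1-z|=2\tau$, and the two numbers $|1\pm iz|^2$ are $2(1+\tau)$ and $2(1-\tau)$. By \eqref{eq:prod},
\[
\|X_\pm(\cdot,z)\|_p=2^{n/2}\,\tau^w\Bigl(\frac{(1+\tau)^{p/2}+(1-\tau)^{p/2}}2\Bigr)^{u/p}
=2^{n/2}\,\tau^w\,e^{u\kappa(H_{p/2}-\ln2)},
\]
where $H_a$ is the R\'enyi entropy of order $a$, in nats, of the distribution $(\frac{1+\tau}2,\frac{1-\tau}2)$. Put $c=\sqrt{1-\tau^2}$. Then $H_{p/2}\le H_{1/2}=\ln(1+c)\le c$ and $\tau\le e^{-c^2/2}$. Since
\[
u\kappa c-\frac{wc^2}2\le\frac{u^2\kappa^2}{2w}\le n\kappa^{3/2},
\]
we obtain
\[
\log_2\|X_\pm(\cdot,z)\|_p\le n\bigl(\tfrac12-\kappa+(1+\log_2e)\kappa^{3/2}\bigr)+1 .
\]
The claim follows from \eqref{eq:up}.
\end{proof}

\section{Lower bounds on \texorpdfstring{$D_p(n,N)$}{Dp(n,N)}}
In this section the weights are uniform, $\delta=N2^{-n}$ in \eqref{eq:E}, and $p'$ is the exponent conjugate to $p$.

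\subsection{Arbitrary rates}
\begin{theorem}\label{thm:HY}
For $1\le p\le2$ and all $N\le2^{n-1}$ we have $D_p(n,N)\ge N^{1/2-\kappa}/(4n)$.
\end{theorem}

\begin{proof}
The matrix $2^{-n/2}(i^{d(x,y)})$ is a tensor power of a unitary matrix of order two, so it is unitary. For $f=\bb_{Z_N}-\delta$ this gives
\[
f(x)=2^{-n}\sum\nolimits_yE(y,i)\,i^{-d(x,y)}.
\]
The map $E(\cdot,i)\mapsto f$ has norm one from $L_1$ to $\ell_\infty$ and from $L_2$ to $\ell_2$. By the Riesz--Thorin theorem, $\|E(\cdot,i)\|_p\ge\|f\|_{\ell_{p'}}\ge\frac12N^{1/p'}$. Now use \eqref{eq:low} and $1/p'=1/2-\kappa$.
\end{proof}

{\em Remark 3.1.} If $Z_N$ is linear, then $D(Z_N,y,t)$ is constant on each of the $1/\delta$ cosets of the code. Therefore $\|E(\cdot,i)\|_p\ge\delta^\kappa\|E(\cdot,i)\|_2\ge\frac12\delta^\kappa N^{1/2}$ for $0<p\le2$. By \eqref{eq:low}, linear codes of rate $1$, such as the Hamming codes, have $D_p(Z_N)\ge N^{1/2-o(1)}$. By Theorem \ref{thm:main}, for $p<2$ this exceeds $D_p(n,N)$ by an exponential factor.

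\subsection{Small rates: the case \texorpdfstring{$0<p<2$}{0<p<2}}
From now on we identify $\cX_n$ with $\{\pm1\}^n\subset\reals^n$, so that $\ip xy=n-2d(x,y)$. The Euclidean norm is denoted by $|\cdot|$. For $S\subseteq\{1,\dots,n\}$ put $x^S=\prod_{j\in S}x_j$, and let
\[
\hat Z(S)=\sum\nolimits_{x\in Z_N}x^S,\qquad W_k=\binom nk^{-1}\sum\nolimits_{|S|=k}\hat Z(S)^2\le N^2 .
\]
Up to normalization, $(W_k)$ is the dual distance distribution of the code. Define
\begin{equation}\label{eq:Phi}
\Phi_\vartheta(y)=\sum_{x\in Z_N}e^{i\vartheta\ip xy}-N\cos^n\vartheta
=\sum_{S\ne\emptyset}(\cos\vartheta)^{n-|S|}(i\sin\vartheta)^{|S|}\,\hat Z(S)\,y^S .
\end{equation}
Since $|\Phi_\vartheta(y)|=|E(y,e^{-2i\vartheta})|$, inequality \eqref{eq:low} gives
\begin{equation}\label{eq:PhiD}
\|\Phi_\vartheta\|_p\le2n^{p_*}D_p(Z_N).
\end{equation}

We use Bonami's inequality \cite[Sec.~9.1]{OD}: a polynomial $P$ of degree at most $K$ on $\{\pm1\}^n$ satisfies $\|P\|_4\le3^{K/2}\|P\|_2$. It extends to complex $P$ by separating the real and imaginary parts. Combining it with H\"older's inequality $\|P\|_2\le\|P\|_p^{\mu}\|P\|_4^{1-\mu}$, $\mu=p/(4-p)$, we get
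\begin{equation}\label{eq:Bon}
\|P\|_2\le9^{K/p}\|P\|_p,\qquad0<p\le2 .
\end{equation}
In the next lemma, part (ii) is based on the moment argument used in Welch's bound \cite{Welch}.

\begin{lemma}\label{lem:W}
For $p>0$ and $0<\eta<1$ there is $c_0=c_0(p,\eta)\in(0,1)$ with the following properties. Let $N$ have rate $\alpha$, and let $Z_N$ be any code.

{\rm(i)} For $1\le k\le c_0\ln N$ we have $W_k\le N^{\eta+o(1)}(1+D_p(Z_N)^2)$.

{\rm(ii)} If $0<c\le c_0$, $\alpha<e^{-4/c}$ and $m=\lfloor\frac c2\ln N\rfloor$, then
\begin{equation}\label{eq:Welch}
\sum_{x,x'\in Z_N}\Bigl(\frac{\ip x{x'}}n\Bigr)^{2m}\le N^{\eta+o(1)}(1+D_p(Z_N)^2).
\end{equation}
The $o(1)$ terms do not depend on $k$ or on the code.
\end{lemma}

\begin{proof}
We may assume that $p\le1$. Put $a=p\eta/\ln81$, $K=a\ln N$ and $c_0=ae^{-1-2/a}$.

(i) Choose $\vartheta$ with $\sin^2\vartheta=k/n$, and let $\zeta$ be a binomial random variable with parameters $n$ and $k/n$. By \eqref{eq:Phi},
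\[
\|\Phi_\vartheta\|_2^2=\sum\nolimits_{j\ge1}\Pr(\zeta=j)\,W_j\ge W_k/(n+1),
\]
because $k$ is the most likely value of $\zeta$. Let $P$ be the part of \eqref{eq:Phi} with $|S|\le K$. By the Chernoff bound,
\[
\|\Phi_\vartheta-P\|_2^2\le N^2\Pr(\zeta>K)\le N^2(ek/K)^K\le1 .
\]
Hence $\|P\|_p^p\le\|\Phi_\vartheta\|_p^p+1$. Since $9^{K/p}=N^{\eta/2}$, inequality \eqref{eq:Bon} yields
\[
\|\Phi_\vartheta\|_2\le1+2^{1/p}N^{\eta/2}(1+\|\Phi_\vartheta\|_p).
\]
Now apply \eqref{eq:PhiD}.

(ii) Choose $2m$ indices from $\{1,\dots,n\}$ independently and uniformly, and let $S$ be the set of those that occur an odd number of times. The left-hand side of \eqref{eq:Welch} equals $\EE\,\hat Z(S)^2$. Given its size, the set $S$ is uniformly distributed. Also,
\[
\Pr(S=\emptyset)\le(2m-1)!!\,n^{-m}\le(2m/n)^m\le\alpha^m\le N^{-2}
\]
for large $n$. Therefore $\EE\,\hat Z(S)^2\le1+\max_{1\le k\le2m}W_k$, and (i) applies.
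\end{proof}

\begin{theorem}\label{thm:small}
For every $p>0$ and $\eta>0$ there is $\alpha_0>0$ such that $D_p(n,N)\ge N^{1/2-\eta}$ whenever $N$ has rate $\alpha\le\alpha_0$.
\end{theorem}

\begin{proof}
We may assume that $\eta<1$. The terms with $x=x'$ contribute $N$ to the left-hand side of \eqref{eq:Welch}, and the other terms are nonnegative.
\end{proof}

\subsection{Small rates: the case \texorpdfstring{$1<p<2$}{1<p<2}}
For $p>1$ the possible saving is exponentially small in $1/\alpha$, and it vanishes to a high order at $p=2$.

\begin{theorem}\label{thm:flat}
For every $p_0\in(1,2)$ there are $c,\alpha_0>0$ such that the following holds. If $N$ has rate $\alpha\le\alpha_0$ and $p_0\le p<2$, then
\[
D_p(n,N)\ge N^{1/2-\varepsilon-o(1)},\qquad\text{where}\quad\varepsilon=\bigl(\min\{\tfrac12,\,2-p\}\bigr)^{c/\alpha}.
\]
\end{theorem}

The proof uses test functions, as in Roth's method \cite{Roth}. We test $\Phi_\vartheta$ against a trigonometric sum over a subcode. The higher moments of this sum at one frequency will be bounded in terms of pair correlations at a slightly smaller frequency. A small discrepancy then forces these correlations to grow rapidly as the frequency decreases, and they cannot exceed $2N$.

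Fix an integer $\ell\ge2$ with $2\ell\ge p_0'$. Until the end of the proof, $\alpha$ is sufficiently small in terms of $\ell$, the length $n$ is large, and $Z_N$ is a code with
\begin{equation}\label{eq:ass}
D_1(Z_N)\le N^{1/2}.
\end{equation}
There is nothing to prove for the other codes. Call two codewords $x,x'$ \emph{neighbors} if $|\ip x{x'}|\ge n/(4\ell)$; in particular, every codeword is its own neighbor. Put $M=N^{1/(20\ell)}$, and let $Z'$ be the set of codewords that have at most $M$ neighbors.

\begin{lemma}\label{lem:reg}
{\rm(i)} We have $|Z'|\ge N/2$.

{\rm(ii)} Let $u\in\reals^n$ and $|u|^2\le\alpha^{7/4}n$. There is a set $Z(u)\subseteq Z_N$, of size at most $N^{15/16+o(1)}$ uniformly in $u$, such that
\[
\sum\nolimits_{x\in Z_N\setminus Z(u)}e^{|\ip ux|}\le8N\,e^{4|u|^2}.
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:W} with $p=1$ and $\eta=1/(50\ell)$.

(i) Take $c=\min\{c_0,\eta/\ln(4\ell)\}$ in \eqref{eq:Welch}. By \eqref{eq:ass}, the number of ordered pairs of neighbors is at most
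\[
(4\ell)^{2m}N^{1+\eta+o(1)}\le N^{1+2\eta+o(1)}\le NM/2 .
\]

(ii) Let $m_0=\lfloor\ln N/(8\ln(1/\alpha))\rfloor$, so that $n/m_0\to8\alpha^{-1}\log_2(1/\alpha)$. For small $\alpha$ we have $2m_0\le c_0\ln N$ and
\[
v(2m_0)\le(en/2m_0)^{2m_0}\le\alpha^{-4m_0}\le N^{1/2}.
\]
By Lemma \ref{lem:W}(i) and \eqref{eq:ass},
\[
\sum\nolimits_{|S|\le2m_0}\hat Z(S)^2\le N^2+N^{3/2+\eta+o(1)}\le4N^2 .
\]
By the Cauchy--Schwarz inequality, every polynomial $P$ of degree at most $2m_0$ satisfies $|\sum_{x\in Z_N}P(x)|\le2N\|P\|_2$. Apply this to $P(x)=\ip ux^{2m}$. Khintchine's inequality gives $\|P\|_2^2\le(4m-1)!!\,|u|^{4m}$, and hence
\begin{equation}\label{eq:mom}
\sum\nolimits_{x\in Z_N}\ip ux^{2m}\le2N(4m|u|^2)^m,\qquad0\le m\le m_0,
\end{equation}
where $0^0=1$.

Let $Z(u)=\{x\in Z_N:|\ip ux|>m_0\}$. For small $\alpha$ we have $4|u|^2/m_0\le\alpha^{1/2}$. So \eqref{eq:mom} with $m=m_0$ gives $|Z(u)|\le2N\alpha^{m_0/2}=N^{15/16+o(1)}$.

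If $|\zeta|\le m_0$, then from the term $m=m_0$ onward the Taylor series of $\cosh\zeta$ decreases with ratio at most $1/4$. Hence
\[
e^{|\zeta|}\le2\cosh\zeta\le4\sum\nolimits_{m\le m_0}\frac{\zeta^{2m}}{(2m)!}.
\]
Take $\zeta=\ip ux$ and sum over $x\in Z_N\setminus Z(u)$. The required estimate follows from \eqref{eq:mom} and $(2m)!\ge m!\,m^m$.
\end{proof}

For $s>0$ define $\vartheta=\vartheta(s)\in(0,\pi/4)$ by $\cos2\vartheta=e^{-s}$. The inequalities $1-2\vartheta^2\le\cos2\vartheta\le e^{-2\vartheta^2}$ show that
\begin{equation}\label{eq:b}
s-s^2\le2\vartheta^2\le s .
\end{equation}
For a nonempty set $A\subseteq Z'$ put
\[
\Psi_{A,s}(y)=\sum_{x\in A}\cos(\vartheta\ip xy),\qquad
R_s(x,x')=e^{-sd(x,x')}+e^{-s(n-d(x,x'))},
\]
\[
\lambda(A,s)=\max_{x\in A}\sum\nolimits_{x'\in A}R_s(x,x').
\]
Note that $1\le\lambda(A,s)\le2N$ and that $\lambda(A,s)$ is nonincreasing in $s$. Averaging over $y$ coordinate by coordinate gives
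\begin{equation}\label{eq:R}
2^{-n}\sum\nolimits_y\cos(\vartheta\ip xy)\cos(\vartheta\ip{x'}y)=\tfrac12R_s(x,x').
\end{equation}

\begin{lemma}\label{lem:moment}
Let $A\subseteq Z'$ be nonempty and $32\ell\alpha\le s\le64\ell\alpha$. Then
\[
\|\Psi_{A,s}\|_{2\ell}^2\le C_\ell\,N\,\lambda(A,s-16\ell s^2),
\]
where $C_\ell$ depends only on $\ell$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(A,s-16\ell s^2)$. By \eqref{eq:b}, for large $n$,
\begin{equation}\label{eq:theta}
\vartheta^2n\ge8\ell\alpha n\ge8\ell\ln N .
\end{equation}
Expand the $2\ell$th power and average over $y$. For small $\alpha$ we have $2\ell\vartheta\le\pi/2$, and $0\le\cos\phi\le e^{-\phi^2/2}$ for $|\phi|\le\pi/2$. Therefore
\begin{equation}\label{eq:expand}
\|\Psi_{A,s}\|_{2\ell}^{2\ell}=2^{-2\ell}\sum\prod_{j=1}^n\cos(\vartheta U_j)\le\sum e^{-\vartheta^2|U|^2/2},\qquad U=\sum_{a=1}^{2\ell}\epsilon_ax_a .
\end{equation}
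Here the outer sums run over all $x_1,\dots,x_{2\ell}\in A$ and all signs $\epsilon_1,\dots,\epsilon_{2\ell}$. To each term attach the graph on $\{1,\dots,2\ell\}$ in which $a\ne a'$ are joined if $x_a$ and $x_{a'}$ are neighbors. We distinguish three cases.

{\bf Case 1.} Some vertex $a$ is isolated. Then $|\ip{x_a}U|\ge n/2$, so $|U|^2\ge n/4$. By \eqref{eq:theta} the term is at most $N^{-\ell}$. The total contribution is $O_\ell(N^\ell)$.

{\bf Case 2.} The graph has at most $\ell-1$ components. Choosing the codewords along a spanning forest, we see that there are $O_\ell(N^{\ell-1}M^{2\ell})=O_\ell(N^\ell)$ such terms. Each of them is at most $1$.

{\bf Case 3.} In the remaining case the graph is a perfect matching. Let $\cE$ be the set of quadruples $\mathsf e=(x,x',\epsilon,\epsilon')$, where $x,x'\in A$ are neighbors and $\epsilon,\epsilon'$ are signs. Then $|\cE|\le4NM$. Put $\xi(\mathsf e)=(\epsilon x+\epsilon'x')/2\in\{0,\pm1\}^n$, and define
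\[
\Sigma_j(b)=\sum_{\mathsf e_1,\dots,\mathsf e_j\in\cE}\exp\bigl(-b\,|\xi(\mathsf e_1)+\dots+\xi(\mathsf e_j)|^2\bigr),\qquad\Sigma_0(b)=1 .
\]
The contribution of this case is $O_\ell(\Sigma_\ell(2\vartheta^2))$. We claim that for $1\le j\le\ell$ and $s-16\ell s^2\le b\le s$,
\begin{equation}\label{eq:rec}
\Sigma_j(b)\le32N\lambda\,\Sigma_{j-1}(b-16b^2)+N^j .
\end{equation}

To prove this, fix $\mathsf e_1,\dots,\mathsf e_{j-1}$ and put $V=\xi(\mathsf e_1)+\dots+\xi(\mathsf e_{j-1})$ and $u=2bV$. For small $\alpha$,
\[
|u|^2\le4(64\ell\alpha)^2\ell^2n\le\alpha^{7/4}n,
\]
so Lemma \ref{lem:reg}(ii) applies. At most $8MN^{15/16+o(1)}$ quadruples $\mathsf e_j$ involve a point of $Z(u)$. Bound the corresponding terms by $1$ and sum over $\mathsf e_1,\dots,\mathsf e_{j-1}$. Since $M^j\le N^{1/20}$, the result is at most
\[
(4NM)^{j-1}\cdot8MN^{15/16+o(1)}\le N^j .
\]
For any other quadruple $\mathsf e_j=(x,x',\epsilon,\epsilon')$, writing $\xi=\xi(\mathsf e_j)$, we have
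\[
e^{-b|V+\xi|^2}=e^{-b|V|^2}e^{-b|\xi|^2}e^{-\ip u\xi}\le e^{-b|V|^2}e^{-b|\xi|^2}\bigl(e^{|\ip ux|}+e^{|\ip u{x'}|}\bigr).
\]
For fixed $x$, the sum of $e^{-b|\xi|^2}$ over $x',\epsilon,\epsilon'$ is at most $2\sum_{x'\in A}R_b(x,x')\le2\lambda$. The same holds with $x$ and $x'$ exchanged. By Lemma \ref{lem:reg}(ii), these quadruples contribute at most
\[
2\cdot2\lambda\cdot8Ne^{4|u|^2}e^{-b|V|^2}=32N\lambda\,e^{-(b-16b^2)|V|^2}.
\]
Summing over $\mathsf e_1,\dots,\mathsf e_{j-1}$ proves \eqref{eq:rec}.

Apply \eqref{eq:rec} $\ell$ times, starting from $b=2\vartheta^2$. By \eqref{eq:b}, all the values of $b$ to which it is applied lie in the permitted range. Since $\lambda\ge1$, we get $\Sigma_\ell(2\vartheta^2)\le(33N\lambda)^\ell$. Adding the three contributions to \eqref{eq:expand} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Put
\[
h=16\ell(64\ell\alpha)^2,\qquad J=\Bigl\lfloor\frac1{2^{11}\ell^2\alpha}\Bigr\rfloor,\qquad s_j=32\ell\alpha+jh\quad(0\le j\le J).
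\]
For small $\alpha$ we have $J\ge1$. All the $s_j$ lie in $[32\ell\alpha,64\ell\alpha]$, and $s_{j-1}\le s_j-16\ell s_j^2$. Define
\[
\lambda_j=\min\Bigl\{\lambda(A,s_j):\ A\subseteq Z',\ |A|\ge\Bigl(\frac12-\frac j{4J}\Bigr)N\Bigr\}.
\]
By Lemma \ref{lem:reg}(i) these numbers are well defined, and $1\le\lambda_j\le2N$.

Fix $1\le j\le J$. Let $A$ attain the minimum in the definition of $\lambda_{j-1}$, and put $\Psi=\Psi_{A,s_j}$ and $\vartheta=\vartheta(s_j)$. More than $N/(4J)$ points $x\in A$ satisfy $\sum_{x'\in A}R_{s_j}(x,x')\ge\lambda_j$. Indeed, otherwise deleting these points would give a set that contradicts the definition of $\lambda_j$. By \eqref{eq:R} and Lemma \ref{lem:moment},
\begin{equation}\label{eq:two}
\|\Psi\|_2^2\ge\frac{N\lambda_j}{8J},\qquad\|\Psi\|_{2\ell}^2\le C_\ell N\lambda_{j-1}.
\end{equation}
Since the kernel $R_{s_j}$ is positive, \eqref{eq:R} and \eqref{eq:theta} also give
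\begin{align*}
2^{-n}\sum_y\Psi(y)\operatorname{Re}\Phi_\vartheta(y)
&=\frac12\sum_{x\in A,\ x'\in Z_N}R_{s_j}(x,x')-N|A|\cos^{2n}\vartheta\\
&\ge\|\Psi\|_2^2-1\ge\frac12\|\Psi\|_2^2 .
\end{align*}

We have $2<p'\le2\ell$. Define $\omega\in(0,1]$ by $1/p'=(1-\omega)/2+\omega/(2\ell)$, that is, $\omega=2\ell\kappa/(\ell-1)\le4\kappa$. By H\"older's inequality,
\[
\tfrac12\|\Psi\|_2^2\le\|\Phi_\vartheta\|_p\,\|\Psi\|_{p'}\le\|\Phi_\vartheta\|_p\,\|\Psi\|_2^{1-\omega}\,\|\Psi\|_{2\ell}^\omega .
\]
Together with \eqref{eq:PhiD} and \eqref{eq:two}, this yields
\[
\lambda_j^{1+\omega}\le\Delta\,\lambda_{j-1}^\omega,\qquad\Delta=Cn^2D_p(Z_N)^2/N,
\]
where $C$ depends only on $\ell$ and $J$.

Put $\rho=\omega/(1+\omega)$. Then $\ln\lambda_j\le(1-\rho)\ln\Delta+\rho\ln\lambda_{j-1}$, and by induction
\[
0\le\ln\lambda_J\le(1-\rho^J)\ln\Delta+\rho^J\ln(2N).
\]
Since $\rho\le1/2$, it follows that $\Delta\ge(2N)^{-2\rho^J}$, and so
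\[
D_p(Z_N)\ge N^{1/2-\rho^J-o(1)}.
\]
Finally, $\rho\le4\kappa/(1+4\kappa)=2(2-p)/(4-p)\le2-p$, and $J\ge c/\alpha$ with $c=2^{-12}\ell^{-2}$.
\end{proof}

The codes of Theorem \ref{thm:main}(ii) have the optimal quadratic exponent and a smaller exponent for $p<2$. Our last result shows that no such codes exist at small rates.

\begin{corollary}\label{cor:rigid}
There is an absolute constant $\alpha_1>0$ with the following property. If $N$ has rate $\alpha\le\alpha_1$ and the codes $Z_N$ satisfy $D_2(Z_N)\le N^{1/2+o(1)}$, then $D_p(Z_N)=N^{1/2+o(1)}$ for every $0<p\le2$.
\end{corollary}

\begin{proof}
Take $c$ and $\alpha_0$ from Theorem \ref{thm:flat} with $p_0=3/2$, and let $\alpha_1=\min\{\alpha_0,c/2\}$. The upper bound follows from monotonicity in $p$, and it suffices to prove the lower bound for $p<2$.

Suppose that $D_p(Z_N)\le N^{1/2-\eta}$ for some $\eta>0$ and infinitely many $n$. Let $\max\{p,3/2\}<r<2$ and $\mu=(1/r-1/2)/\kappa$. By H\"older's inequality, along these $n$,
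\[
D_r(Z_N)\le D_p(Z_N)^\mu D_2(Z_N)^{1-\mu}\le N^{1/2-\eta\mu+o(1)}.
\]
Theorem \ref{thm:flat} then gives $\eta\mu\le(2-r)^2$. But $\mu\ge(2-r)/(4\kappa)$, so this is false for $r$ close to $2$.
\end{proof}

{\em Remark 3.2.} The constants $\alpha_0$ and $\alpha_1$ given by these proofs are very small, and we do not claim that the threshold $\alpha_*$ is optimal. We have also not proved that $D_p(n,N)=N^{1/2+o(1)}$ for a fixed $p<2$ at any fixed positive rate. By Corollary \ref{cor:rigid}, a power saving at a rate below $\alpha_1$ would have to come from codes whose quadratic discrepancy exceeds the minimum by a power of $N$.

\end{document}
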